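# Short Proofs for Task Diversity in In-Context Learning through Symmetry and Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well a transformer learns in context depends on the tasks it was trained on. Kwon et al. [KXY+26] showed that optimal linear attention, trained on a mixture of low-rank Gaussians, generalizes to the span of the training subspaces and no further. Their proof uses closed forms for the optimal weights and their risk. This paper gives a short, self-contained proof that needs neither. A reflection shows that the optimal model ignores directions outside the span, and a comparison with the identity matrix determines its limit inside the span. All three of their theorems follow at once, for arbitrary subspaces, mixture weights, and angles. We also give a short proof of their acceleration result, which was derived under an ansatz. Our argument applies to the gradient flow itself and to every task spectrum.

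## 1 Introduction

Transformers can solve a new task from a few examples placed in their prompt, an ability known as in-context learning (ICL). Linear regression [GTLV22] with one layer of linear attention is the standard setting for analyzing it. In this setting, the optimal model performs one step of preconditioned gradient descent [ACDS23, MHM24, ZFB24, LRO24].

A recent line of work asks how the training tasks shape ICL. Experiments indicate that diverse tasks shorten the initial loss plateau [KKC+25] and improve out-of-distribution (OOD) generalization [GSNS25]. On the theoretical side, [LZLP25] study mismatched training and test task covariances in a reduced attention model.

Building on [KXY+25], Kwon et al. [KXY+26] explain both experimental findings by drawing tasks from a union of subspaces. Their main theorem (Theorem 2, which contains Theorem 1) says that the limiting test risk equals the noise variance on test subspaces inside the training span. Their Theorem 3 gives the additional risk outside the span. Their Results 1 and 2 estimate the training time using an ansatz.

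The only proofs of these theorems that we know of [KXY+25, KXY+26] are computations. They need an explicit optimal preconditioner, as in [LRO24], and an exact risk formula, both of which rest on fourth moments of Gaussian vectors. They then diagonalize the preconditioner and evaluate traces for each test geometry. As [KXY+25] observe from their formula, the outcome is that the preconditioner tends to a projector. In this work, we obtain that limit without solving for the preconditioner.

> **Summary of Contributions:**
>
> - **Symmetry and Comparison Determine the Test Risk (Section 3):** We prove one statement that contains Theorems 1–3 of [KXY+26]. The proof evaluates no fourth moment, matrix inverse, or eigendecomposition, and it imports no result about attention.
> - **One Integral Determines the Plateau (Section 4):** We find the leading convergence time for every task spectrum, with no ansatz. Acceleration then follows from the AM–GM inequality.

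**Notation.** Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal R(\mathbf U)$ for the column space of $\mathbf U$.

## 2 Background and Problem Setup

We use the model of [KXY+26], with fewer restrictions on the subspaces.

### 2.1 In-Context Learning Setup

A prompt of length $\ell$ is generated from a task vector $\mathbf w\in\mathbb R^d$ by
$$
y_i=\mathbf w^\top\mathbf x_i+\xi_i,\qquad \mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_d),\qquad \xi_i\sim\mathcal N(0,\sigma^2),\qquad 1\le i\le \ell+1.
$$
Here $\sigma\ge0$, and $\mathbf w$, the inputs, and the noises are independent. The prompt $\mathbf Z$ consists of the tokens $\mathbf z_i=(\mathbf x_i,y_i)$ for $i\le\ell$ and the query $\mathbf z_{\ell+1}=(\mathbf x_{\ell+1},0)$. Training uses $\ell=n$ and testing uses $\ell=m$. Tildes mark test quantities.

### 2.2 Single-Layer Linear Attention

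The weights $\mathcal W=\{\mathbf W_Q,\mathbf W_K,\mathbf W_V\}$ are unconstrained $(d+1)\times(d+1)$ matrices. With $\mathbf p=(\mathbf 0_d,1)$, the prediction is
$$
g_{\mathcal W}(\mathbf Z)=\mathbf z_{\ell+1}^\top\mathbf W_Q\mathbf W_K^\top\Big(\frac1\ell\sum_{i=1}^{\ell}\mathbf z_i\mathbf z_i^\top\Big)\mathbf W_V\mathbf p. \tag{1}
$$
An optimal model $g^\star_{\mathcal W}$ minimizes the training loss $\mathcal L(\mathcal W)=\mathbb E[(y_{n+1}-g_{\mathcal W}(\mathbf Z))^2]$.

### 2.3 Training and Testing Task Distributions

Let $\mathbf U_{s,1},\dots,\mathbf U_{s,K}$ and $\mathbf U_t$ be orthonormal bases of arbitrary nonzero subspaces of $\mathbb R^d$. Let $\gamma_1,\dots,\gamma_K>0$ sum to one. For $\epsilon\ge0$, the training and test tasks are
$$
\mathbf w\sim\sum_{k=1}^K\gamma_k\,\mathcal N(\mathbf 0,\mathbf U_{s,k}\mathbf U_{s,k}^\top+\epsilon\mathbf I),
\qquad
\widetilde{\mathbf w}\sim\mathcal N(\mathbf 0,\mathbf U_t\mathbf U_t^\top+\epsilon\mathbf I).
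$$
Let $\mathbf P$ be the orthogonal projector onto the training span $\mathcal U_s=\sum_k\mathcal R(\mathbf U_{s,k})$.

## 3 Symmetry and Comparison Determine the Test Risk

In this section, we show that the limiting excess risk is the mean squared distance from the test task to the training span.

> **Theorem 1.** For every $n\ge1$ and $\epsilon>0$, the training loss has a minimizer, and all minimizers define the same predictor. The following iterated limit exists, and
> $$
> \lim_{m\to\infty}\lim_{n\to\infty}\lim_{\epsilon\to0}\ \mathbb E\Big[\big(\widetilde y_{m+1}-g^\star_{\mathcal W}(\widetilde{\mathbf Z})\big)^2\Big]=\sigma^2+\|(\mathbf I-\mathbf P)\mathbf U_t\|_F^2 .
> $$

The theorems of [KXY+26] are special cases with $\gamma_k=1/K$.

- **Inside the span (their Theorems 1 and 2).** The training bases are mutually orthogonal, and $\mathbf U_t=\sum_k\alpha_k\mathbf U_{s,k}$ with $\sum_k\alpha_k^2=1$. Then $(\mathbf I-\mathbf P)\mathbf U_t=\mathbf 0$, so the limit is $\sigma^2$.
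- **Outside the span (their Theorem 3).** Here $\mathbf U_t=\mathbf U_s\cos\theta+\mathbf U_{s,\perp}\sin\theta$, where $\mathbf U_s\in\mathbb R^{d\times q}$ is an orthonormal basis of $\mathcal U_s$ and $\mathbf U_{s,\perp}$ has $q$ orthonormal columns in $\mathcal U_s^\perp$. Then $(\mathbf I-\mathbf P)\mathbf U_t=\mathbf U_{s,\perp}\sin\theta$, so the limit is $\sigma^2+q\sin^2\theta$.

We outline the argument here and give it in full in Appendix A. Negating the labels shows that an optimal model estimates the task by $\mathbf A\mathbf c$, for some matrix $\mathbf A$ and $\mathbf c=\frac1n\sum_iy_i\mathbf x_i$. At $\epsilon=0$, two observations then determine the limit of $\mathbf A$.

1. Reflecting the inputs across $\mathcal U_s$ changes no label, so the optimal $\mathbf A$ vanishes on $\mathcal U_s^\perp$.
2. The choice $\mathbf A=\mathbf I$ already has excess loss $O(1/n)$, so the optimal $\mathbf A$ tends to the identity on each training subspace. By linearity, it does so on their span.

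The label parity argument is known [MHM24, LRO24]. The reflection is related to the rotation argument that [MHM24] use for isotropic tasks, and [LLZ+24] mention $\mathbf A=\mathbf I$ as a baseline for long prompts. Our contribution is that the two observations together replace the explicit optimizer and the trace calculations. Unlike those calculations, they do not give a closed-form risk at finite prompt lengths, which the theorems do not require.

## 4 One Integral Determines the Plateau

We now turn to training time. This section is independent of Section 3.

### 4.1 Gradient Flow Dynamics

Let $\sigma_1,\dots,\sigma_q>0$ be the nonzero eigenvalues of the task covariance, normalized to sum to one. Results 1 and 2 of [KXY+26] assume that the key and query eigenvalues $\lambda_i$ and the value weight $v$ follow
$$
\tau\dot\lambda_i=\sigma_i(1-u_i)v\lambda_i,\qquad
\tau\dot v=\sum_{i=1}^q\sigma_i(1-u_i)\lambda_i^2,\qquad u_i:=v\lambda_i^2, \tag{2}
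$$
with $\lambda_i(0)=\alpha>0$ and $v(0)=\alpha\sqrt q$. We take the same hypothesis. Asymptotic notation refers to $\alpha\to0$ with all other parameters fixed.

Those results compare two spectra at a tolerance $\delta\in(0,q^{-1/6})$.

- **Single task.** All $\sigma_i=1/q$. Let $t_{\rm single}$ be the first time that $\lambda_i=q^{-1/6}-\delta$.
- **Two overlapping tasks.** There are $n_{\rm over}\ge1$ shared directions with $\sigma_i=1/a$ and $n_{\rm ind}=q-n_{\rm over}\ge1$ individual directions with $\sigma_i=1/(2a)$, where $a=(q+n_{\rm over})/2$. Coordinates in the same group stay equal. Let $t_{\rm mix}$ be the first time that $u_{\rm ind}=1-\delta$.

### 4.2 Every Non-Flat Spectrum Accelerates Convergence

The following result locates the whole transition from the origin to the optimum within a window of logarithmic length.

> **Theorem 2.** Define
> $$
> J=\int_0^\infty\Big(\sum_{i=1}^qe^{2\sigma_is}\Big)^{-1/2}ds .
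> $$
> For every $\delta\in(0,1)$ there is a constant $C$ such that, for all sufficiently small $\alpha$:
>
> (i) $0<\lambda_i(t)\le v(t)\le\delta$ for all $i$ whenever $t\le\tau(J/\alpha-C)$;
>
> (ii) $|u_i(t)-1|\le\delta$ for all $i$ whenever $t\ge\tau(J/\alpha+C\log(1/\alpha))$.

By AM–GM, $\sum_ie^{2\sigma_is}\ge qe^{2s/q}$. Hence $J\le\sqrt q$, with equality only when all $\sigma_i$ are equal. To leading order, the single-task spectrum is therefore the slowest one. Evaluating $J$ for two tasks gives Result 2 of [KXY+26], now for the true convergence times.

> **Corollary 1.** Let $\kappa=n_{\rm over}/q\in(0,1)$. Then
> $$
> \lim_{\alpha\to0}\frac{t_{\rm mix}}{t_{\rm single}}=\rho(\kappa):=\frac{1+\kappa}{1+\sqrt\kappa}<1 .
> $$
> The function $\rho$ has minimum $2(\sqrt2-1)$, attained at $\kappa=3-2\sqrt2$.

The proofs are in Appendices B.1 and B.2. The order $1/\alpha$ is familiar for three small layers [JGS+21, RD26], and [ZSLS25] study attention plateaus through an ansatz. We use the standard conservation law [DHL18] and a change of time by the parameter norm, as in [JGS+21, BSJ25]. The later stages of learning are handled together by one logarithmic potential. It is of the kind used for Lotka–Volterra systems, which [Ber23] connects to diagonal networks.

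### 4.3 Recovering the Two-Stage Decomposition

Corollary 1 does not need the finer formulas in Result 1 of [KXY+26], but these can also be obtained from (2). Let $\lambda^\star$ be the positive root of $n_{\rm over}\lambda^6+\alpha n_{\rm ind}\lambda^5=1$, and put $b=\lambda^\star-\delta$. Let $t_{\rm over}$ be the first time that $\lambda_{\rm over}=b$, and let $t_{\rm ind}=t_{\rm mix}-t_{\rm over}$. Let $h$ be an antiderivative of $x/(1-x^3)$ on $[0,1)$, and set
$$
L=a\log\frac{(1-\delta)(1-\alpha/\lambda^\star)}{\delta\alpha/\lambda^\star},\qquad
\psi(u)=\frac{(n_{\rm over}+n_{\rm ind}u)^{2/3}}{n_{\rm over}+2n_{\rm ind}u}.
$$

> **Proposition 1.** For sufficiently small $\alpha$,
> $$
> t_{\rm single}=\tau\sqrt q\Big(\frac1\alpha-\frac1{q^{-1/6}-\delta}\Big)+\tau q^{2/3}\big(h(1-q^{1/6}\delta)-h(q^{1/6}\alpha)\big),
> $$
> $$
> t_{\rm over}=\frac{2\tau a}{\alpha n_{\rm ind}}\Big(\sqrt q-\sqrt{n_{\rm over}+\frac{n_{\rm ind}\alpha}{b}}\Big)+\tau a(\lambda^\star)^2\Big(h\Big(\frac b{\lambda^\star}\Big)-h\Big(\frac\alpha{\lambda^\star}\Big)\Big)+O(\alpha),
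> $$
> $$
> \tau L\,\psi(1-\delta)\ \le\ t_{\rm ind}\ =\ \tau L\,\psi(\alpha/\lambda^\star)+O(1).
> $$

Result 1 concerns the dynamics simplified by its ansatz. It states the formula for $t_{\rm over}$ and the upper bound $t_{\rm ind}\le\tau L\psi(\alpha/\lambda^\star)$ without error terms. Proposition 1 concerns the flow (2) itself, for which we do not claim that the error terms vanish. The proof is in Appendix B.3.

## 5 Conclusion

We showed that the OOD theorems for linear attention follow from two symmetries and a comparison with the identity matrix. The argument also explains why the ranks, weights, and relative positions of the training subspaces affect the limit only through their span. For the training dynamics, one integral gives the plateau length, and AM–GM shows that overlapping tasks shorten it.

# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Theorem 1

Put $\mathbf c=\frac1n\sum_{i=1}^ny_i\mathbf x_i$ and $\boldsymbol\eta=y_1\mathbf x_1-\mathbf w$. Given $\mathbf w$, the vectors $y_i\mathbf x_i$ are i.i.d. with mean $\mathbf w$. So, for $\mathbf A\in\mathbb R^{d\times d}$,
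$$
f_{n,\epsilon}(\mathbf A):=\mathbb E\|\mathbf A\mathbf c-\mathbf w\|^2=\mathbb E\|(\mathbf A-\mathbf I)\mathbf w\|^2+\frac1n\,\mathbb E\|\mathbf A\boldsymbol\eta\|^2. \tag{3}
$$
This quadratic is strictly convex for every $\epsilon\ge0$. Indeed, for $\mathbf a\ne\mathbf 0$ and $\mathbf w\neq\mathbf 0$, the quantity $\mathbf a^\top\boldsymbol\eta$ is a nonzero polynomial in $\mathbf x_1$, and hence is almost surely nonzero. The coefficients of (3) are continuous in $\epsilon$, since the effect of $\epsilon$ is to add $\sqrt\epsilon$ times an independent standard Gaussian to $\mathbf w$. Thus (3) has a unique minimizer $\mathbf A_{n,\epsilon}$, and $\mathbf A_{n,\epsilon}\to\mathbf A_n:=\mathbf A_{n,0}$ as $\epsilon\to0$.

**Negating the labels.** By (1), the prediction is $\mathbf x_{\ell+1}^\top\widehat{\mathbf w}$, where $\widehat{\mathbf w}=\frac1\ell\sum_{i=1}^\ell\mathbf F(\mathbf x_i,y_i)$ and $\mathbf F$ is a vector of quadratic forms determined by $\mathcal W$. Averaging over the query and its noise shows that the risk is $\sigma^2+\mathbb E\|\widehat{\mathbf w}-\mathbf w\|^2$.

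Write $\mathbf F(\mathbf x,y)=y\mathbf A\mathbf x+\mathbf G(\mathbf x,y)$ with $\mathbf G$ even in $y$, and put $\mathbf e=\frac1n\sum_{i=1}^n\mathbf G(\mathbf x_i,y_i)$. Negating $\mathbf w$ and all the noises preserves the training distribution, negates $\mathbf A\mathbf c-\mathbf w$, and fixes $\mathbf e$. The cross term therefore has mean zero, and
$$
\mathcal L(\mathcal W)=\sigma^2+f_{n,\epsilon}(\mathbf A)+\mathbb E\|\mathbf e\|^2 .
$$
Every $\mathbf A$ is attainable with $\mathbf G=\mathbf 0$, by taking $\mathbf W_Q=\operatorname{diag}(\mathbf A,0)$ and $\mathbf W_K=\mathbf W_V=\mathbf I$. So minimizers exist, and each has $\mathbf A=\mathbf A_{n,\epsilon}$ and $\mathbf e=\mathbf 0$ almost surely.

By continuity, $\mathbf e$ then vanishes on the support of the training distribution. For $\epsilon>0$, this support allows any $\mathbf w$, with zero noises and all inputs equal to any $\mathbf x$. Hence $\mathbf G(\mathbf x,\mathbf w^\top\mathbf x)=\mathbf 0$ for all $\mathbf x$ and $\mathbf w$, so $\mathbf G\equiv\mathbf 0$. Every minimizer therefore has $\mathbf F(\mathbf x,y)=y\mathbf A_{n,\epsilon}\mathbf x$.

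**Reflecting the inputs.** Let $\epsilon=0$, so that $\mathbf w\in\mathcal U_s$. Applying the reflection $\mathbf R=2\mathbf P-\mathbf I$ to all inputs preserves their distribution, fixes the labels, and sends $\mathbf c$ to $\mathbf R\mathbf c$. Thus $f_{n,0}(\mathbf A\mathbf R)=f_{n,0}(\mathbf A)$. Uniqueness gives $\mathbf A_n\mathbf R=\mathbf A_n$, that is, $\mathbf A_n=\mathbf A_n\mathbf P$.

**Comparing with the identity.** Still at $\epsilon=0$, equation (3) gives
$$
\sum_{k=1}^K\gamma_k\|(\mathbf A_n-\mathbf I)\mathbf U_{s,k}\|_F^2\le f_{n,0}(\mathbf A_n)\le f_{n,0}(\mathbf I)=\frac{\mathbb E\|\boldsymbol\eta\|^2}{n}\longrightarrow0 .
$$
The columns of the $\mathbf U_{s,k}$ span $\mathcal U_s$, so $\mathbf A_n=\mathbf A_n\mathbf P\to\mathbf P$.

**Taking the limits.** Applied to the test prompt, identity (3) shows that the test risk is
$$
\sigma^2+\mathbb E\|(\mathbf A_{n,\epsilon}-\mathbf I)\widetilde{\mathbf w}\|^2+\frac1m\,\mathbb E\|\mathbf A_{n,\epsilon}\widetilde{\boldsymbol\eta}\|^2 .
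$$
Letting $\epsilon\to0$ and then $n\to\infty$ gives $\sigma^2+\|(\mathbf P-\mathbf I)\mathbf U_t\|_F^2+\frac1m\mathbb E\|\mathbf P\widetilde{\boldsymbol\eta}\|^2$, with the expectation taken at $\epsilon=0$. The last term vanishes as $m\to\infty$. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 2

Rescale time so that $\tau=1$, let $\beta=\min_i\sigma_i$, and assume $\alpha\sqrt q<\delta$. By (2), each $\lambda_i$ stays positive and $v^2-\sum_i\lambda_i^2$ has derivative zero. Hence $v=(\sum_i\lambda_i^2)^{1/2}$ and $\sum_iu_i=v^3$.

The excess loss $\mathcal E=\sum_i\sigma_i(1-u_i)^2$ starts below $1$ and satisfies $\dot{\mathcal E}=-2\dot v^2-4\sum_i\dot\lambda_i^2\le0$. So the $u_i$, and with them $v$ and the $\lambda_i$, are $O(1)$. In particular, the solution exists for all time.

**Leaving the plateau.** In the time variable $s=\int_0^tv\,dt'$, we have $d\log\lambda_i/ds=\sigma_i-\sigma_iu_i$. We compare $v$ with $V(s)=\alpha(\sum_ie^{2\sigma_is})^{1/2}$. Since $V'\ge\beta V$,
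$$
\int_0^sV^p\le\frac{V(s)^p}{\beta}\quad(p\ge1),\qquad \int_s^\infty\frac1V\le\frac1{\beta V(s)}. \tag{4}
$$
From $u_i\ge0$ we get $v\le V$. Then $\sigma_iu_i\le V^3$, so (4) gives
$$
Ve^{-V^3/\beta}\le v\le V .
$$
The lower bound forces $s\to\infty$ as $t\to\infty$. Define $s_0$ by $V(s_0)=\delta$. On $[0,s_0]$ we have $v\le\delta$ and $1/v=1/V+O(V^2)$. By (4), the value $s_0$ is reached at time
$$
t_0=\int_0^{s_0}\frac{ds}v=\int_0^\infty\frac{ds}V+O(1)=\frac J\alpha+O(1).
$$
This proves (i).

**Reaching the optimum.** Suppose that at some time $v\ge v_0>0$ and all $u_i\le1$. Then $\mathcal E\le\sum_i\sigma_i(1-u_i)\le1-\beta v_0^3$. Since $\mathcal E$ is nonincreasing and always at least $1-2v^3$,
$$
v^3\ge\beta v_0^3/2\quad\text{at all later times.} \tag{5}
$$
This applies at $t_0$ with $v_0=\delta e^{-1/\beta}$. So $v\ge c$ after $t_0$, for a constant $c>0$.

Now let $\Phi=\sum_i\log\lambda_i-v^3/3$. By (2),
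$$
\dot\Phi=v\sum_i\sigma_i(1-u_i)-v\sum_i\sigma_i(1-u_i)u_i=v\,\mathcal E .
$$
The potential $\Phi$ is bounded above by a constant, and $\Phi(0)=q\log\alpha-O(1)$. Therefore, for $t>t_0$,
$$
c\,(t-t_0)\,\mathcal E(t)\le\int_0^tv\,\mathcal E\,dt'\le q\log(1/\alpha)+O(1).
$$
So $\mathcal E(t)\le\beta\delta^2$ once $t-t_0$ exceeds a constant multiple of $\log(1/\alpha)$. This proves (ii). ∎

### B.2 Proof of Corollary 1

Apply Theorem 2 with a sufficiently small tolerance. Neither stopping threshold has been reached in case (i). Both have been passed in case (ii), where we use $u_i=\sqrt q\,\lambda_i^3$ for a single task. So each convergence time equals $\tau J/\alpha+O(\log(1/\alpha))$, with $J$ computed from its own spectrum.

For a single task, $J=\sqrt q$. For two tasks, the substitution $x=e^{-s/a}$ gives
$$
J=a\int_0^1\frac{dx}{\sqrt{n_{\rm over}+n_{\rm ind}x}}=\frac{q+n_{\rm over}}{\sqrt q+\sqrt{n_{\rm over}}}=\sqrt q\,\rho(\kappa).
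$$
Since $\kappa<\sqrt\kappa$, we have $\rho(\kappa)<1$. With $z=1+\sqrt\kappa$, we have $\rho=z+2/z-2\ge2\sqrt2-2$. Equality holds exactly at $z=\sqrt2$, that is, at $\kappa=3-2\sqrt2$. ∎

### B.3 Proof of Proposition 1

While $u_i<1$, equation (2) gives
$$
\frac{dt}{d\lambda_i}=\frac\tau{\sigma_i}\Big(\frac1{v\lambda_i}+\frac{\lambda_i}{1-u_i}\Big). \tag{6}
$$
For a single task, $v=\sqrt q\,\lambda_i$, and integrating (6) gives $t_{\rm single}$.

For two tasks, write $\lambda=\lambda_{\rm over}$ and $\mu=\lambda_{\rm ind}$, and rescale time so that $\tau a=1$. Then
$$
\frac{d}{dt}\log\lambda=v(1-u_{\rm over}),\qquad \frac d{dt}\log\mu^2=v(1-u_{\rm ind}),\qquad v^2=n_{\rm over}\lambda^2+n_{\rm ind}\mu^2 .
$$
The equation defining $\lambda^\star$ gives $\lambda^\star=n_{\rm over}^{-1/6}+O(\alpha)$.

**Stage I: Shared directions.** Consider the maximal initial interval on which $\lambda\le b$ and $\mu^2\le\sqrt\alpha$. For small $\alpha$, the quantity $1-u_{\rm over}$ is bounded below there by a positive constant. So $\lambda$ increases, and the interval is finite.

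We also have $\mu\le\lambda$ there, because $\dot\lambda=2\dot\mu>0$ whenever $\mu=\lambda$. Thus $0\le u_{\rm over}-u_{\rm ind}\le\sqrt q\,\lambda^3$, and
$$
\frac{d}{d\lambda}\log\frac{\mu^2}{\lambda}=\frac{u_{\rm over}-u_{\rm ind}}{\lambda(1-u_{\rm over})}=O(\lambda^2),
\qquad\text{so}\qquad \mu^2=\alpha\lambda\,\big(1+O(\lambda^3)\big).
$$
In particular $\mu^2=O(\alpha)$, so the interval ends at $\lambda=b$, and $t_{\rm over}<t_{\rm mix}$.

It follows that $v^2/\lambda^2=n_{\rm over}+n_{\rm ind}\alpha/\lambda+O(\alpha\lambda^2)$. Hence, uniformly for $\lambda\in[\alpha,b]$,
$$
\frac1{v\lambda}=\frac1{\lambda^2\sqrt{n_{\rm over}+n_{\rm ind}\alpha/\lambda}}+O(\alpha),\qquad
\frac{\lambda}{1-u_{\rm over}}=\frac{\lambda}{1-(\lambda/\lambda^\star)^3}+O(\alpha).
$$
Integrating (6) over $[\alpha,b]$ gives the formula for $t_{\rm over}$.

**Stage II: Individual directions.** On $[t_{\rm over},t_{\rm mix}]$ we have $v=\Theta(1)$, by (5) applied at $t_{\rm over}$ with $v_0=b$. Also $\lambda=\Theta(1)$, since $\lambda$ starts at $b$ and decreases only when $\lambda^2>1/v$. Over this interval, $\mu^2$ grows from $\Theta(\alpha)$ to $\Theta(1)$ and satisfies $\frac d{dt}\mu^2\ge\delta v\mu^2$. Consequently $\int\mu^2\,dt=O(1)$.

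Put $k=n_{\rm over}^{1/3}$ and $x=n_{\rm over}^{1/6}\lambda$. Then $v=kx+O(\mu^2)$, so
$$
\frac d{dt}\log\mu^2=kx+O(\mu^2),\qquad \frac{\dot x}{x^2(1+x+x^2)}=k(1-x)+O(\mu^2).
$$
Add these two equations and integrate. The term containing $\dot x$ contributes $O(1)$, because it is the derivative of a function of $x$ and $x=\Theta(1)$. We obtain $k\,t_{\rm ind}=\log(1/\alpha)+O(1)$. In the original time scale,
$$
t_{\rm ind}=\tau a\,n_{\rm over}^{-1/3}\log(1/\alpha)+O(1).
$$
Finally, $L=a\log(1/\alpha)+O(1)$ and $\psi(\alpha/\lambda^\star)=n_{\rm over}^{-1/3}+O(\alpha)$, while $\psi(1-\delta)<n_{\rm over}^{-1/3}$. Both claims about $t_{\rm ind}$ follow. ∎
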